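# Nonstationary Random Processes Whose Spectrum Is Estimated Without Error

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Rihaczek spectrum (RS) of an underspread process is commonly estimated from the values of the ambiguity function of one realization at $S$ small time-frequency lags. For a Gaussian process of length $N$, the normalized variance of this estimator is of order $S/N$. We ask how much of this variance is forced by the correlation matrix, and we find that none of it is. If $S\le cN/\ln^2N$, every correlation matrix whose expected ambiguity function is supported on these lags belongs to a process for which each realization yields the RS exactly. No assumption is made on the rank or the dynamic range. The process differs from a Gaussian one by a perturbation of relative power $O((S/N)\ln^2N)$ in every direction. Conversely, perturbations of relative power below a constant times $S/N$ leave a variance of order $S/N$. Both the number of lags and the size of the perturbation are optimal up to a factor of order $\ln^2N$. The proof rests on a product rule for underspread matrices whose error is small relative to the product itself.

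## I. Introduction

A time-dependent power spectrum often has to be estimated from a single realization. This is feasible for *underspread* processes, whose expected ambiguity function (EAF) is confined to a small rectangle of time-frequency (TF) lags. Kozek and Riedel [2] showed that the minimum variance unbiased (MVU) smoothing retains the observed ambiguity function (AF) on this rectangle and discards the rest. Jung, Tauböck, and Hlawatsch [1] built a compressive estimator of the Rihaczek spectrum (RS) on the discrete version of that estimator. For $S$ lags and signal length $N$, they bounded the normalized variance of the MVU estimator by $S/N$.

The analyses in [1], [2] assume a Gaussian process. The main simulation in [1] uses a communication signal with constant-modulus symbols, which is not Gaussian. Since the variance depends on fourth moments, a question arises: *given the correlation matrix, how small can the variance be, and how far from Gaussian must the process be to achieve this?*

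In this paper, we answer both parts up to a logarithmic factor. The variance can be exactly zero for every correlation matrix with EAF supported on the rectangle, provided that $S\le cN/\ln^2N$. The required departure from Gaussianity has relative power between $cS/N$ and $C(S/N)\ln^2N$. This is a result on the synthesis of processes, such as test signals with prescribed statistics. It does not improve the estimation from given Gaussian data.

Two special cases are known. For a circularly stationary process, fixed Fourier magnitudes and random phases make the sample autocorrelation exact [3]. For white noise, one can apply a random TF shift to a sequence with a zero ambiguity zone [4]. Independent symbols on an orthonormal basis meet an obstruction in two lag dimensions: Zhang *et al.* [5] showed that no such waveform attains the minimum expected sidelobe level on a $2\times2$ block of lags.

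In algebraic terms, we must write a positive semidefinite matrix as a mixture of rank-one matrices that all share its values on $S$ linear functionals. This is always possible for one or two functionals in addition to the trace, but it can fail for three [6]. General convexity arguments give components of rank at most $\sqrt S$ [7]. Barvinok and Rudelson [8] introduced a coherence parameter for a system of $d$ real quadratic equations and showed that a solution exists if it is at most $c/d$. At coherence $S/N$, this corresponds to $S=O(\sqrt N)$, and it provides one signal rather than a process with a given correlation matrix. We use the same parameter.

The difficulty specific to our problem is to bound the coherence for correlation matrices that are singular or nearly so, as are those of the TF sparse processes of [1]. The transfer function calculus of [9] shows that two underspread operators commute up to an error that is small compared with the product of their norms. We need an error that is small compared with the norm of their product. We obtain it from a polynomial inequality of Erdélyi and Szabados [10].

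The paper is organized as follows. Section II describes the setting and states the results. Section III derives the product rule and the coherence bound. Section IV constructs the process. Section V proves the converse bound and treats the compressive estimator. Section VI gives two examples showing that assumptions of the kind we make are needed.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the nuclear norm. The semidefinite order is $\preceq$, and $|T|=(T^2)^{1/2}$ for Hermitian $T$. We set $[N]=\{0,\dots,N-1\}$, where $N\ge2$. Complex Gaussian vectors are zero-mean and circularly symmetric, and *standard* means that the correlation matrix is $I$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## II. EAF, RS, and Estimation Variance

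### A. Basic RS Estimator

A process is a zero-mean, circularly symmetric random vector $x\in\mathbb C^N$, with correlation matrix $\Gamma=\mathrm E\{xx^H\}$. The unitary TF shifts $(U_{m,l}x)[n]=x[n-m]e^{j2\pi ln/N}$, with indices modulo $N$, satisfy
$$U_{m,l}U_{m',l'}=e^{-j2\pi ml'/N}\,U_{m+m',l+l'}.\tag{1}$$
The matrices $U_{m,l}/\sqrt N$, $m,l\in[N]$, form an orthonormal basis of $\mathbb C^{N\times N}$. The AF, EAF, and RS are
$$A_x[m,l]=x^HU_{m,l}^Hx,\qquad \bar A[m,l]=\operatorname{tr}\{\Gamma U_{m,l}^H\},$$
$$\bar R[n,k]=\frac1N\sum_{m,l\in[N]}\bar A[m,l]\,e^{-j2\pi(km-nl)/N}.$$
Thus $\Gamma=N^{-1}\sum\bar A[m,l]U_{m,l}$ and $\|\bar R\|_2^2=\|\bar A\|_2^2=N\|\Gamma\|_F^2$.

For integers $0\le M,L<N/2$, let
$$\mathcal A=\{-M,\dots,M\}\times\{-L,\dots,L\},\qquad S=|\mathcal A|,\qquad \rho=S/N.$$
Let $\mathcal S$ be the complex span of $\{U_\lambda\}_{\lambda\in\mathcal A}$. It is closed under Hermitian transposition, and $\Gamma\in\mathcal S$ means that the EAF is supported on $\mathcal A$. The MVU estimator of [1] and its variance are
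$$\hat R_{\rm MVU}[n,k]=\frac1N\sum_{(m,l)\in\mathcal A}A_x[m,l]\,e^{-j2\pi(km-nl)/N},$$
$$V=\mathrm E\|\hat R_{\rm MVU}-\mathrm E\hat R_{\rm MVU}\|_2^2=\sum_{\lambda\in\mathcal A}\operatorname{var}A_x[\lambda].$$
The estimator is unbiased if $\Gamma\in\mathcal S$.

For a Gaussian process $g$, the fourth-moment formula and (1) give
$$\operatorname{var}A_g[m,l]=\operatorname{tr}\{U_{m,l}^H\Gamma U_{m,l}\Gamma\}=\frac1N\sum_{m',l'\in[N]}|\bar A[m',l']|^2\cos\frac{2\pi(ml'-m'l)}N.$$
If both lags lie in $\mathcal A$, the angle has modulus at most $\pi\rho$. Hence, for $\Gamma\in\mathcal S$ and $\rho\le1/3$,
$$\frac{\|\bar R\|_2^2}{2N}\le\operatorname{var}A_g[\lambda]\le\frac{\|\bar R\|_2^2}{N},\qquad\lambda\in\mathcal A.\tag{2}$$
Every such Gaussian process therefore attains the bound $V\le\rho\|\bar R\|_2^2$ of [1] within a factor of two.

### B. Minimum Variance

We call a process $x$ *$\delta$-Gaussian* if it can be defined jointly with a Gaussian process $g$ having the same correlation matrix $\Gamma$, in such a way that
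$$\mathrm E\{(x-g)(x-g)^H\}\preceq\delta\,\Gamma.\tag{3}$$
At the output of any linear system, the difference between the two processes then has at most a fraction $\delta$ of the signal power.

**Theorem 1.** *Let $\Gamma_0\in\mathcal S$ be positive semidefinite, and let $\Gamma_0\preceq\Gamma\preceq\kappa\Gamma_0$ with $\kappa\ge1$. If*
$$\kappa^2\rho\ln^2N\le c,\tag{4}$$
*then there is a process $x$ with correlation matrix $\Gamma$ such that, with probability one,*
$$A_x[\lambda]=\bar A[\lambda]\quad\text{for all }\lambda\in\mathcal A.\tag{5}$$
*In particular, $V=0$. The process is $\delta$-Gaussian with $\delta=C\kappa^2\rho\ln^2N$.*

The case $\kappa=1$ covers every correlation matrix in $\mathcal S$, and then $\hat R_{\rm MVU}=\bar R$ with probability one. In particular, each such EAF agrees on $\mathcal A$ with the AF of a single signal. Taking $\Gamma_0$ to be a multiple of $I$ covers every correlation matrix with condition number at most $\kappa$, whether underspread or not.

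**Theorem 2.** *Let $\Gamma\in\mathcal S$ and $\rho\le1/3$. Every $\delta$-Gaussian process with correlation matrix $\Gamma$ satisfies*
$$V\ge\Big(\frac{\rho}{2304}-4\delta\Big)\|\bar R\|_2^2.\tag{6}$$

Since $S\ge1$, condition (4) with small $c$ forces $N$ to be large and $\rho\le1/3$. We use this without further comment.

## III. Relative Product Rule

### A. Basic Symbol Relation

Let $\mathcal S_2$ be the span of the $U_{m,l}$ with $|m|\le2M$ and $|l|\le2L$. For $\rho\le1/3$, these lags are distinct modulo $N$. To $H=\sum h_{m,l}U_{m,l}\in\mathcal S_2$ we assign the symbol
$$\sigma_H(\alpha,\beta)=\sum h_{m,l}\,e^{j(m\alpha+l\beta)}.$$
With the normalized $L^2$ norm on the torus, $\|H\|_F^2=N\|\sigma_H\|_2^2$. For $\Gamma\in\mathcal S$, the RS is a sampled version of $\sigma_\Gamma$.

**Lemma 1.** *Let $\rho\le1/3$ and $H,K\in\mathcal S$. Then*
$$\|\sigma_{HK}-\sigma_H\sigma_K\|_2\le(e^\theta-1)\|\sigma_H\sigma_K\|_2,\qquad\theta=C\rho\ln(M+1)\ln(L+1).\tag{7}$$

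*Proof.* The case $p=2$ of the inequality in [10] gives, for real trigonometric polynomials $P,Q$ of degree at most $n$,
$$\|P'Q\|_2\le b_n\|PQ\|_2,\qquad b_n=Cn\ln(n+1).\tag{8}$$
It also holds for complex polynomials. Indeed, if $P=P_1+jP_2$ and $Q=Q_1+jQ_2$ with real $P_a,Q_b$, then $|P'Q|^2=\sum_{a,b}(P_a'Q_b)^2$ and $|PQ|^2=\sum_{a,b}(P_aQ_b)^2$.

We apply (8) $r$ times in $\alpha$ with $\beta$ fixed, and then $r$ times in $\beta$ with $\alpha$ fixed. Differentiation does not increase the degree, so
$$\|\partial_\alpha^r\sigma_H\,\partial_\beta^r\sigma_K\|_2\le b_M^r\|\sigma_H\,\partial_\beta^r\sigma_K\|_2\le(b_Mb_L)^r\|\sigma_H\sigma_K\|_2.$$
Expanding the exponential in (1) yields
$$\sigma_{HK}=\sum_{r\ge0}\frac1{r!}\Big(\frac{2\pi j}N\Big)^r\partial_\alpha^r\sigma_H\,\partial_\beta^r\sigma_K.$$
Summing the bounds over $r\ge1$ gives (7). ∎

Under (4), we have $e^\theta-1\le1/3$. Applying (7) to $HK$ and to $KH$ gives $\|\sigma_{HK}-\sigma_{KH}\|_2\le\frac23\|\sigma_H\sigma_K\|_2\le\|\sigma_{HK}\|_2$, that is, $\|HK-KH\|_F\le\|HK\|_F$. For Hermitian $H$ and $K$,
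$$\|HK-KH\|_F^2=2\|HK\|_F^2-2\operatorname{tr}\{HKHK\}.$$
With $K=\Gamma_0$, we conclude that every Hermitian $H\in\mathcal S$ satisfies
$$\|H\Gamma_0\|_F^2\le2\,\|\Gamma_0^{1/2}H\Gamma_0^{1/2}\|_F^2.\tag{9}$$

### B. Coherence Bound

Let $\mathcal T$ be a real space of Hermitian matrices with Frobenius-orthonormal basis $T_1,\dots,T_d$. Following [8], we consider
$$\eta(\mathcal T)=\|T_1^2+\dots+T_d^2\|,$$
which we call the *coherence* of $\mathcal T$. The sum $\sum_i\|T_iu\|^2$ is the squared Hilbert–Schmidt norm of the map $T\mapsto Tu$ on $\mathcal T$. Hence $\eta(\mathcal T)$ does not depend on the basis. For the same reason, if $\Lambda:\mathcal T\to\mathcal T'$ is linear with $\|\Lambda(T)\|_F\le a\|T\|_F$, then
$$\sum_i\|\Lambda(T_i)u\|^2\le a^2\eta(\mathcal T')\|u\|^2.\tag{10}$$

**Lemma 2.** *Under the assumptions of Theorem 1, there is a factorization $\Gamma=GG^H$, with $G\in\mathbb C^{N\times N}$, such that the space $\mathcal T=\{G^HHG: H\in\mathcal S,\ H=H^H\}$ satisfies $\eta(\mathcal T)\le8\kappa^2\rho$.*

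*Proof.* An orthonormal basis of the Hermitian part of $\mathcal S_2$ is also a complex orthonormal basis of $\mathcal S_2$. Evaluating the Hilbert–Schmidt norm in the basis $U_{m,l}/\sqrt N$ shows that this Hermitian part has coherence $(4M+1)(4L+1)/N\le4\rho$.

Consider first the space $\mathcal T_0$ obtained with $G=\Gamma_0^{1/2}$. Choose an orthonormal basis $T_i=\Gamma_0^{1/2}H_i\Gamma_0^{1/2}$, and put $K_i=(H_i\Gamma_0+\Gamma_0H_i)/2\in\mathcal S_2$. By (9), the linear map $T_i\mapsto K_i$ has norm at most $\sqrt2$. Thus (10) gives $\sum_iK_i^2\preceq8\rho I$.

We pass from $K_i$ to $T_i$ by an integral formula known from the theory of operator means [11]:
$$T_i=\int_{\mathbb R}\Gamma_0^{jt}K_i\Gamma_0^{-jt}\,\frac{dt}{\cosh\pi t},\tag{11}$$
where the powers of $\Gamma_0$ are set to zero on its kernel. To verify (11), work in an eigenbasis of $\Gamma_0$ and use
$$\int_{\mathbb R}(a/b)^{jt}\frac{dt}{\cosh\pi t}=\frac{2\sqrt{ab}}{a+b},\qquad a,b>0.$$
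The weight is a probability density and $\|\Gamma_0^{\pm jt}\|\le1$. Jensen's inequality therefore gives $\sum_i\|T_iu\|^2\le8\rho\|u\|^2$, so $\eta(\mathcal T_0)\le8\rho$.

In general, $\Gamma=\Gamma_0^{1/2}W^2\Gamma_0^{1/2}$ for some $W$ with $I\preceq W\preceq\sqrt\kappa I$. Take $G=\Gamma_0^{1/2}W$, so that $\mathcal T=W\mathcal T_0W$. The map $\Lambda(T)=W^{-1}TW^{-1}$ is a contraction from $\mathcal T$ to $\mathcal T_0$, and $Tu=W\Lambda(T)Wu$. By (10), $\eta(\mathcal T)\le\kappa^2\eta(\mathcal T_0)$. ∎

## IV. Zero-Variance Process

We will obtain $x$ by applying $G$ to a white process $w$ with the following properties.

**Proposition 1.** *Let $\eta(\mathcal T)\le\eta$ and $\eta\ln^2N\le c$. There are a standard Gaussian vector $z$ and a process $w$, defined jointly, such that*
$$w^HTw=\operatorname{tr}T\quad\text{for all }T\in\mathcal T,\text{ with probability one},\tag{12}$$
$$\mathrm E\{(w-z)(w-z)^H\}\preceq C\eta\ln^2N\cdot I,\tag{13}$$
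$$\mathrm E\{ww^H\}=I.\tag{14}$$

The vector $w$ is a sum of nearly Gaussian steps of decreasing power. The correlation matrix of each step compensates the error left by the preceding step. The late steps are confined to directions along which the constraints are stationary, an idea familiar from Gaussian walks for linear constraints [12].

### A. Parameters

We may assume $d=\dim\mathcal T\ge1$. Taking the trace of $\sum T_i^2$ shows that $1\le d\le\eta N$, so $N$ is large. Define
$$\mathcal P(Y)=\sum_i\operatorname{tr}\{T_iY\}\,T_i,\qquad B(u)=(T_1u\ \cdots\ T_du)\in\mathbb C^{N\times d},$$
$$\varphi(u)=\max_{T\in\mathcal T,\ \|T\|_*\le1}\big\||T|^{1/2}B(u)\big\|_F.$$
Here $\mathcal P$ is an orthogonal projection and $\varphi$ is a seminorm. Condition (12) reads $\mathcal P(ww^H)=\mathcal P(I)$.

Put $\varepsilon=C_1\sqrt{\eta\ln N}$, where $C_1\ge1$ is a sufficiently large absolute constant. Then $\varepsilon^2\ge1/N$, and $\varepsilon$ can be made as small as desired by decreasing $c$. The next two lemmas are proved in Appendices A and B.

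**Lemma 3.** *Let $z$ be standard Gaussian, let $0\preceq D\preceq a^2I$ with $a>0$, put $y=D^{1/2}z$, and fix $u\in\mathbb C^N$. With probability at least $1-N^{-2}$, all of the following hold:*
$$\|B(z)^HB(z)-I\|\le\tfrac1{10},\qquad\|B(y)\|\le2a,\qquad\varphi(y)\le\tfrac a{100},\tag{15}$$
$$\|\mathcal P(yu^H)\|\le\varepsilon a\|B(u)\|,\qquad\|\mathcal P(yy^H-D)\|\le\varepsilon a^2.\tag{16}$$

**Lemma 4.** *Suppose that $\varphi(u)\le1/50$ and that all singular values of $B(u)$ are at least $1/2$. Let $\Pi$ project onto the orthogonal complement of the range of $B(u)$. For every Hermitian $Y$, there is a Hermitian $Y'$ with*
$$\|Y'-Y\|\le\|Y\|/10,\qquad\mathcal P(\Pi Y'\Pi)=\mathcal P(Y).$$

To make the choice of $Y'$ measurable, we take the admissible matrix of least Frobenius norm.

### B. Construction

Fix a Hermitian matrix $F$ with $\mathcal P(F)=0$ and $\|F\|\le3\varepsilon$. It will be used to adjust the correlation matrix. Let $s_t=2^{-10-t}$ for $t\ge0$, and set
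$$v_0=1-s_0,\quad a_0=1,\qquad v_t=s_t,\quad a_t=\sqrt{2s_t}\quad(t\ge1).$$
Then $\sum_{t\ge0}v_t=1$ and $\sum_{t\ge1}a_t<1/8$. Let $\tau$ be the largest index with $s_\tau\ge(24\varepsilon)^2$. For small $\varepsilon$,
$$1\le\tau\le\log_2N,\qquad s_\tau\le C\varepsilon^2.$$

Let $z_0,z_1,\dots$ be independent standard Gaussian vectors, and put $w_{-1}=0$. Step $t\ge0$ consists of the following operations.

1. *Choose a matrix $D_t$.* For $t=0$, take $D_0=v_0I$. For $t\ge1$, put $Y_t=s_tI+\Delta_{t-1}$. If $t\le\tau$, take $D_t=Y_t$. If $t>\tau$, take $D_t=\Pi Y_t'\Pi$ from Lemma 4 with $u=w_{t-1}$.

2. *Draw the step.* Let $\Omega_t$ be the set of vectors $z$ satisfying (15) and (16) with $D=D_t$, $a=a_t$, and $u=w_{t-1}$. If $z_t\in\Omega_t$, put $\tilde z_t=z_t$. Otherwise, draw $\tilde z_t$ afresh from the standard Gaussian law conditioned on $\Omega_t$. Put $y_t=D_t^{1/2}\tilde z_t$ and $w_t=w_{t-1}+y_t$.

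3. *Record the error.* Put $\Delta_0=F-\mathcal P(y_0y_0^H-D_0)$ and, for $t\ge1$,
$$\Delta_t=-\mathcal P(y_ty_t^H-D_t)-\mathcal P(y_tw_{t-1}^H+w_{t-1}y_t^H).\tag{17}$$

We show by induction that each step is well defined, that $0\preceq D_t\preceq a_t^2I$, and that
$$\mathcal P(w_tw_t^H+s_tI+\Delta_t)=\mathcal P(I),\qquad\|\Delta_t\|\le s_t/4.\tag{18}$$
For $t=0$, the identity follows from the definitions, and $\|\Delta_0\|\le4\varepsilon\le s_0/4$.

Suppose that the steps before $t\ge1$ have been completed. By (15), the singular values of $B(y_0)$ lie in $[0.9,1.1]$. The later steps change $B$ by at most $2\sum_{r\ge1}a_r<1/4$ in norm. Hence the singular values of $B(w_{t-1})$ lie in $[1/2,2]$. Likewise, $\varphi(w_{t-1})\le1/50$. Lemma 4 is therefore applicable.

By (18) at $t-1$, we have $\frac12s_tI\preceq Y_t\preceq\frac32s_tI$. For either choice of $D_t$, it follows that $0\preceq D_t\preceq2s_tI$ and $\mathcal P(D_t)=\mathcal P(Y_t)$. Then (17) gives
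$$\mathcal P(w_tw_t^H+\Delta_t)=\mathcal P(w_{t-1}w_{t-1}^H+s_tI+\Delta_{t-1}).$$
Since $2s_t=s_{t-1}$, the identity in (18) follows.

For $t>\tau$, we have $B(w_{t-1})^Hy_t=0$, so the second term of (17) vanishes. Thus (16) yields
$$\|\Delta_t\|\le\begin{cases}\varepsilon a_t^2+4\varepsilon a_t\le6\varepsilon\sqrt{s_t},&1\le t\le\tau,\\ 2\varepsilon s_t,&t>\tau.\end{cases}\tag{19}$$
Both bounds are at most $s_t/4$, which completes the induction.

### C. Distance from the Gaussian Vector

Let $\mathrm E_t$ denote expectation given the steps before $t$. The set $\Omega_t$ is invariant under multiplication by a phase factor, so $\mathrm E_t\tilde z_t=0$. The conditional density of $\tilde z_t$ is at most twice the Gaussian density, and $\tilde z_t\ne z_t$ has conditional probability at most $N^{-2}$. For a unit vector $u$, the Cauchy–Schwarz inequality therefore gives
$$\mathrm E_t\big\{1_{\{\tilde z_t\ne z_t\}}\big(|u^H\tilde z_t|^2+|u^Hz_t|^2\big)\big\}\le C/N\le C\varepsilon^2.$$
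Consequently,
$$\|\mathrm E_t\{\tilde z_t\tilde z_t^H\}-I\|\le C\varepsilon^2,\qquad\|\mathrm E_t\{(\tilde z_t-z_t)(\tilde z_t-z_t)^H\}\|\le C\varepsilon^2.\tag{20}$$
The sequence $w_t$ is a martingale bounded in mean square. It converges almost surely and in mean square to a vector $w$. Letting $t\to\infty$ in (18) proves (12).

The vector $z=\sum_t\sqrt{v_t}\,z_t$ is standard Gaussian, and $w-z$ is the sum of the martingale differences
$$y_t-\sqrt{v_t}\,z_t=D_t^{1/2}(\tilde z_t-z_t)+(D_t^{1/2}-\sqrt{v_t}\,I)z_t.$$
The last term vanishes for $t=0$. For $1\le t\le\tau$, the bounds on $\Delta_{t-1}$ give
$$\|D_t^{1/2}-\sqrt{s_t}\,I\|\le\|\Delta_{t-1}\|/\sqrt{s_t}\le C\varepsilon.$$
By (20), each difference with $t\le\tau$ has correlation matrix at most $C\varepsilon^2I$. Each later difference has correlation matrix at most $Cs_tI$. The differences are uncorrelated, so
$$\mathrm E\{(w-z)(w-z)^H\}\preceq C\big((\tau+1)\varepsilon^2+s_\tau\big)I\preceq C\eta\ln^2N\cdot I.$$
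This is (13), with a constant independent of $F$.

### D. Matching the Correlation Matrix

We have $\mathrm E\{ww^H\}=\sum_t\mathrm E\{y_ty_t^H\}$. By (20) and $s_\tau\le C\varepsilon^2$, this sum differs from $I+\sum_{t=0}^{\tau-1}\mathrm E\Delta_t$ by at most $C\varepsilon^2$ in norm. Using $\|\Delta_0-F\|\le\varepsilon$, (19), and $6\sum_{t\ge1}\sqrt{s_t}<1/2$, we obtain
$$\|\mathrm E\{ww^H\}-I-F\|\le\tfrac32\varepsilon+C\varepsilon^2\le2\varepsilon.\tag{21}$$

Now consider all joint laws of $(w,z)$, with $z$ standard Gaussian, that satisfy (12) and (13) with the constant just obtained. Let $\mathcal K$ be the set of the corresponding matrices $\mathrm E\{ww^H\}-I$. This set is nonempty, and it is convex because laws can be mixed. By (12), it lies in the space $\mathcal T^\perp$ of Hermitian matrices annihilated by $\mathcal P$.

Suppose that $0\notin\mathcal K$. By separation in finite dimension, there is a linear functional $f$ on $\mathcal T^\perp$, of norm one with respect to the spectral norm, such that $f\le0$ on $\mathcal K$. Choose $F\in\mathcal T^\perp$ with $f(F)=\|F\|=3\varepsilon$. By (21), the construction with this $F$ produces an element of $\mathcal K$ at which $f\ge\varepsilon$, a contradiction.

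Hence some joint law satisfies (12)–(14). Multiplying $w$ and $z$ by a common, independent, uniformly distributed phase factor makes $w$ circularly symmetric. This proves Proposition 1. ∎

### E. Combining the Two Results

Take $G$ and $\mathcal T$ from Lemma 2, apply Proposition 1 with $\eta=8\kappa^2\rho$, and put $x=Gw$ and $g=Gz$. Both have correlation matrix $\Gamma$, and (13) gives (3) with $\delta=C\kappa^2\rho\ln^2N$. By (12),
$$x^HHx=\operatorname{tr}\{G^HHG\}=\operatorname{tr}\{H\Gamma\}$$
for every Hermitian $H\in\mathcal S$, and hence by linearity for every $H\in\mathcal S$. The choice $H=U_\lambda^H$ gives (5). This proves Theorem 1. ∎

## V. Error Bounds

### A. Lower Bound on the Variance

We prove Theorem 2 by comparing local energies of $x$ and $g$. We may assume $V<\infty$. Let
$$K=\sum_{m=0}^M\sum_{l=0}^LU_{m,l},\qquad H=KK^H=\sum_{\lambda\in\mathcal A}h_\lambda U_\lambda,\qquad\nu=(M+1)(L+1)\ge S/4.$$
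By (1), $U_{m,l}U_{m',l'}^H=e^{j2\pi(m-m')l'/N}U_{m-m',l-l'}$. The $\nu^2$ phase angles occurring in $KK^H$ have modulus at most $\pi\rho/2$. Hence $|h_\lambda|\le\nu$ and $\Re\sum_\lambda h_\lambda\ge\nu^2/2$. The Cauchy–Schwarz inequality then gives
$$\sum_\lambda|h_\lambda|^2\ge\frac{\nu^4}{4S}\ge\frac{\nu^2S}{64}.$$

For $\mu\in[N]^2$, put $H_\mu=U_\mu^HHU_\mu\succeq0$ and define the energies $e_\mu=g^HH_\mu g$ and $e_\mu'=x^HH_\mu x$. They have the common mean $\bar e_\mu=\operatorname{tr}\{H_\mu\Gamma\}$. Conjugation by $U_\mu$ multiplies the coefficients $h_\lambda$ by distinct characters of $\mu$. Writing $\langle\cdot\rangle$ for the average over $\mu$, we obtain from Parseval's identity and (2)
$$\langle\operatorname{var}e_\mu\rangle=\sum_\lambda|h_\lambda|^2\operatorname{var}A_g[\lambda]\ge\frac{\nu^2\rho}{128}\|\bar R\|_2^2,$$
$$\langle\operatorname{var}e_\mu'\rangle\le\nu^2V,\qquad\langle\bar e_\mu^2\rangle\le\nu^2\|\bar R\|_2^2.\tag{22}$$

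Next, $|e_\mu-e_\mu'|\le\|H_\mu^{1/2}(x-g)\|\,(\sqrt{e_\mu}+\sqrt{e_\mu'})$. By (3), this implies $\mathrm E|e_\mu-e_\mu'|\le2\sqrt\delta\,\bar e_\mu$.

The variable $Z=e_\mu-\bar e_\mu$ is a weighted sum of independent centered exponential variables, so $\mathrm EZ^4\le9(\mathrm EZ^2)^2$. Hölder's inequality $\mathrm EZ^2\le(\mathrm E|Z|)^{2/3}(\mathrm EZ^4)^{1/3}$ now gives
$$\sqrt{\operatorname{var}e_\mu}\le3\,\mathrm E|Z|\le6\sqrt\delta\,\bar e_\mu+3\sqrt{\operatorname{var}e_\mu'}.$$
Thus $\operatorname{var}e_\mu\le72\delta\bar e_\mu^2+18\operatorname{var}e_\mu'$. Averaging over $\mu$ and inserting the three bounds in (22) yields (6). ∎

### B. Error of the Compressive RS Estimator

The compressive estimator $\hat R_{\rm CS}$ of [1] reconstructs the vector $r\in\mathbb C^{S'}$ of subsampled values of $N\hat R_{\rm MVU}$ by Basis Pursuit. If $\hat r$ is the result, then $\|\hat R_{\rm CS}-\hat R_{\rm MVU}\|_2^2=\|\hat r-r\|^2/S'$. Assume, as in [1], that the selected lags provide the guarantee
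$$\|\hat r-r\|\le D_{\rm BP}\,k^{-1/2}\|r-r^{(k)}\|_1,$$
where $r^{(k)}$ retains the $k$ largest entries of $r$.

For $\Gamma\in\mathcal S$ and the process of Theorem 1, $r$ equals the deterministic vector $\bar r$ of subsampled values of $N\bar R$. Hence, with probability one,
$$\|\hat R_{\rm CS}-\bar R\|_2^2\le\frac{D_{\rm BP}^2}{S'k}\,\|\bar r-\bar r^{(k)}\|_1^2.$$
The term $S/N$ in the bound of [1] has disappeared, and only the sparsity defect of the true RS remains.

## VI. Examples

### A. White Process with Too Many Lags

Let $\Gamma=I$. If (5) holds, then $\|x\|^2=N$ and the vectors $U_{m,l}x$ with $0\le m\le M$, $0\le l\le L$ are mutually orthogonal. Therefore $(M+1)(L+1)\le N$, and so $S\le4N$. This is the familiar area bound for zero ambiguity zones (cf. [4]). For $\kappa=1$, condition (4) thus cannot be relaxed by more than a factor of order $\ln^2N$.

### B. Four Correlated Pulses

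For arbitrary $\Gamma$, a small $\rho$ does not suffice. We embed the three-functional obstruction of [6] into the TF plane. Let $4$ divide $N$, and let $L\ge2$ and $\rho\le1/3$, so that $3M<N/4$.

Let $p$ be the unit-norm rectangular pulse on $\{0,\dots,2M\}$, and let $p_i$ be its shift by $iN/4$, for $i=0,\dots,3$. Choose unit vectors $u_0,\dots,u_3\in\mathbb C^2$ whose Bloch vectors form a regular tetrahedron. Expansion into Pauli matrices gives
$$\sum_iu_iu_i^H=2I,\qquad\sum_i(u_i^HZu_i)^2\ge\tfrac23\|Z\|_F^2\quad\text{for Hermitian }Z.$$
Put $G=\sum_ip_iu_i^H$ and $\Gamma=GG^H$. Then $G^HG=2I$ and $\|\bar R\|_2^2=8N$.

Every process with this correlation matrix has the form $x=G\xi$ with $\mathrm E\{\xi\xi^H\}=I$. The matrix $Z=\xi\xi^H-I$ has the eigenvalue $-1$, so $\|Z\|_F\ge1$. The pulses do not interact at lags in $\mathcal A$, and hence
$$A_x[m,l]-\bar A[m,l]=A_p[m,l]\sum_{i=0}^3(u_i^HZu_i)\,e^{-j\pi li/2}.$$
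On $\mathcal A$, we have $|A_p|\ge1/4$, since $A_p$ is a sum of at least $M+1$ terms of modulus $1/(2M+1)$ with phase angles in $[-\pi/3,\pi/3]$. The range of $l$ contains at least $(2L+1)/8$ disjoint blocks of four consecutive integers. Parseval's identity on each block gives
$$V\ge\frac S8\cdot\frac1{16}\cdot\frac83=\frac{\rho}{384}\|\bar R\|_2^2.$$
For this correlation matrix, no distribution improves on the order of the Gaussian bound.

## VII. Conclusion

For an underspread correlation matrix, the variance $S/N$ of the basic RS estimator is a consequence of the Gaussian law and is not forced by the second-order statistics. If $S\le cN/\ln^2N$, it can be removed completely without changing any entry of the correlation matrix. A perturbation of relative power $C(S/N)\ln^2N$ suffices, and one of relative power $cS/N$ does not.

We have not determined whether the factor $\ln^2N$ is necessary. It enters both through the polynomial inequality (8) and through the Gaussian estimates. The constants have not been optimized, and no claim is made about short signals.

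## Appendix A: Derivation of the Estimates (15) and (16)

Put $\ell=\ln N$, $q=\lceil3\ell\rceil$, and $\|Z\|_{(q)}=(\mathrm E\|Z\|^q)^{1/q}$. By Markov's inequality, $\|Z\|\le e\|Z\|_{(q)}$ with probability at least $1-N^{-3}$. It suffices to establish each of the five estimates with this probability. We use the following standard facts.

(i) A centered Gaussian $d_1\times d_2$ matrix $Z$ with $\|\mathrm E\{ZZ^H\}\|,\|\mathrm E\{Z^HZ\}\|\le v$ satisfies $\Pr\{\|Z\|\ge r\}\le(d_1+d_2)e^{-r^2/(2v)}$ [13, Th. 4.1.1]. For $d_1,d_2\le N^2$, integration gives $\|Z\|_{(q)}\le C\sqrt{v\ell}$.

(ii) Increasing the covariance of a centered Gaussian vector stochastically increases every seminorm of that vector [14].

(iii) If $\beta$ is sesquilinear, $f$ is convex, and $z'$ is an independent copy of $z$, then
$$\mathrm Ef\big(\beta(z,z)-\mathrm E\beta(z,z)\big)\le\mathrm Ef\big(\beta(z,z')+\beta(z',z)\big).$$
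To see this, replace the mean by $\beta(z',z')$ using Jensen's inequality, and substitute $(z\pm z')/\sqrt2$ for $z$ and $z'$.

We also use the following consequence of $\sum_iT_i^2\preceq\eta I$:
$$\Big\|\sum_iT_iu_i\Big\|^2\le\eta\sum_i\|u_i\|^2.\tag{23}$$

*1) The matrix $B$.* Write $B=B(z)$ and $B'=B(z')$. We have $\mathrm E\{B^HB\}=I$ and $\mathrm E\{BB^H\}\preceq\eta I$. By (i), $\|B\|_{(q)}\le C\sqrt\ell$.

Define the Gaussian linear map $\Psi:\mathbb C^d\to\mathbb C^{d\times N}$ by $\Psi\xi=B^H\sum_k\xi_kT_k$, with the Frobenius norm on the target space. Then $\mathrm E\|\Psi\xi\|_F^2\le\eta\|\xi\|^2$. For a matrix $Y$ with rows $u_i^H$, (23) gives
$$\mathrm E\|\Psi^HY\|^2=\sum_k\Big\|\sum_iT_iT_ku_i\Big\|^2\le\eta\sum_{i,k}\|T_ku_i\|^2\le\eta^2\|Y\|_F^2.$$
By (i), $\|\Psi\|_{(q)}\le C\sqrt{\eta\ell}$.

Given $z$, the matrix $Z=B^HB'$ is Gaussian, with
$$\mathrm E\{ZZ^H\mid z\}\preceq\eta B^HB,\qquad\mathrm E\{Z^HZ\mid z\}=\big(\operatorname{tr}\{T_iBB^HT_k\}\big)_{i,k}=\Psi^H\Psi.$$
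Thus (iii) and (i) yield
$$\|B^HB-I\|_{(q)}\le C\sqrt\ell\,\big(\sqrt\eta\,\|B\|_{(q)}+\|\Psi\|_{(q)}\big)\le C\sqrt\eta\,\ell.$$
For small $c$, this proves the first estimate in (15) and shows that $\|B\|_{(q)}\le2$. The second estimate in (15) follows from the first by (ii).

*2) The projections.* We have $\mathcal P(yu^H)=\sum_i\xi_iT_i$, where $\xi=B(u)^Hy$ is Gaussian with correlation matrix at most $a^2\|B(u)\|^2I$. By (ii) and (i),
$$\|\mathcal P(yu^H)\|_{(q)}\le Ca\|B(u)\|\sqrt{\eta\ell}.$$
Apply this conditionally with $u=y'=D^{1/2}z'$. By (iii) and (ii),
$$\|\mathcal P(yy^H-D)\|_{(q)}\le Ca\sqrt{\eta\ell}\,\|B(y')\|_{(q)}\le Ca^2\sqrt{\eta\ell}.$$
This proves (16) for sufficiently large $C_1$.

*3) The seminorm $\varphi$.* We remove the absolute value by a comparison inequality, as is done in $\ell_1$ row sampling [15]. Below, $T$ ranges over the elements of $\mathcal T$ with $\|T\|_*\le1$. Since $\varphi(z)^2=\max_T\operatorname{tr}\{|T|BB^H\}$, fact (iii) gives
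$$\mathrm E\varphi(z)^2\le\eta+\mathrm E\max_TX_T,\qquad X_T=2\Re\Big\{z'^H\sum_iT_i|T|T_iz\Big\}.$$
For Hermitian matrices, $\||T|-|\tilde T|\|_F\le\|T-\tilde T\|_F$, as is seen by taking matrix entries between the two eigenbases. Given $z$, the process $X_T$ is centered Gaussian, and (23) gives
$$\mathrm E\{(X_T-X_{\tilde T})^2\mid z\}\le2\eta\|(|T|-|\tilde T|)B\|_F^2\le2\eta\|B\|^2\|T-\tilde T\|_F^2.$$
The right-hand side is the increment variance of the process $\sqrt{2\eta}\,\|B\|\operatorname{tr}\{T\sum_i\zeta_iT_i\}$, where the $\zeta_i$ are independent real standard normal variables. By the Sudakov–Fernique inequality [16, Th. 7.2.11], a centered Gaussian process with larger increment variances has a larger expected maximum. Together with (i), this gives
$$\mathrm E\varphi(z)^2\le\eta+\sqrt{2\eta}\;\mathrm E\|B\|\;\mathrm E\Big\|\sum_i\zeta_iT_i\Big\|\le C\eta\sqrt\ell.$$
The $L^q$ norm of a seminorm of a Gaussian vector is at most $C\sqrt q$ times its $L^2$ norm [17, Ch. 3]. Hence $\|\varphi(z)\|_{(q)}\le C\sqrt\eta\,\ell^{3/4}$, which is below $1/(100e)$ for small $c$. By (ii), this proves the last estimate in (15). ∎

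## Appendix B: Proof of Lemma 4

The projector $Q=I-\Pi$ satisfies $Q\preceq4B(u)B(u)^H$. For $T\in\mathcal T$, it follows that
$$\|TQ\|_*\le\big\||T|^{1/2}\big\|_F\,\big\||T|^{1/2}Q\big\|_F\le2\varphi(u)\|T\|_*\le\|T\|_*/25.$$
Since $T-\Pi T\Pi=TQ+QT\Pi$, we obtain $\|T-\Pi T\Pi\|_*\le\frac2{25}\|T\|_*$. Hence $T\mapsto\Pi T\Pi$ is injective on $\mathcal T$, and
$$\|T-\Pi T\Pi\|_*\le\tfrac2{23}\|\Pi T\Pi\|_*.$$
The real linear functional
$$\Pi T\Pi\longmapsto\operatorname{tr}\{Y(T-\Pi T\Pi)\}$$
on $\Pi\mathcal T\Pi$ is therefore well defined, with norm at most $\|Y\|/10$ relative to the nuclear norm. By the Hahn–Banach theorem and the duality of the nuclear and spectral norms, it is represented by a Hermitian matrix $W$ with $\|W\|\le\|Y\|/10$. With $Y'=Y+W$, we have $\operatorname{tr}\{\Pi Y'\Pi T\}=\operatorname{tr}\{YT\}$ for all $T\in\mathcal T$, as required. ∎
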